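\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{LAN Property and Efficiency of the MLE for Ergodic Mixed Fractional Diffusions with Multiplicative Noise and $H>3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a continuously observed multidimensional equation driven by a Brownian motion and an independent fractional Brownian motion with unknown Hurst parameter $H>3/4$. Both noises have state-dependent coefficients, which are smooth and bounded, and the Brownian one is known and uniformly elliptic. We obtain the exact likelihood from a Wiener--Hopf factorization that depends on the observed path. For a dissipative Lipschitz drift and a fractional coefficient of uniformly full column rank, and under an identifiability condition, we prove local asymptotic normality in large time jointly for $H$, the drift and the fractional coefficient. We also prove that the maximum likelihood estimator is asymptotically efficient for bounded losses. The rate is $\sqrt T$, except for constant combinations of the fractional vector fields in the drift, for which it is $T^{1-H}$.
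\end{abstract}

\section{Introduction}
The sum of a Brownian motion $W$ and an independent fractional Brownian motion $B^H$ with $H>1/2$ is diffusive on short time scales and has long memory on large ones. Cheridito \cite{Ch01} proved that, in this range, it is a semimartingale in its own filtration exactly when $H>3/4$, and that it is then equivalent to Brownian motion. This makes the mixed noise usable in finance, and it is one motivation for the theory of mixed stochastic differential equations \cite{GN08,MS11}. We consider statistical inference for the equation
\begin{equation}\label{eq:model}
dX_t=f_\alpha(X_t)\,dt+\sigma(X_t)\,dW_t+c_\beta(X_t)\big(\mu\,dt+dB^H_t\big),\qquad X_0=x_0\in\R^d .
\end{equation}
Here $W$ has dimension $d$ and $B^H$ has dimension $m$, and the two integrals are those of It\^o and Young. The path $X^T=(X_t,\,t\in[0,T])$ is observed and $(H,\alpha,\beta,\mu)$ is unknown.

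\begin{remark}
We take $\sigma$ as known because the quadratic variation reveals $\sigma\sigma^\top$ along the path. The term $c_\beta\mu$ is kept apart from $f_\alpha$ because $\mu$ has its own rate. One may set $\mu=0$.
\end{remark}

The likelihood theory closest to our problem concerns Gaussian cases of \eqref{eq:model}. The filtering approach of \cite{CCK16} gives the maximum likelihood estimator (MLE) of the drift of the mixed Ornstein--Uhlenbeck (O-U) process when $H$ is known \cite{CK19}. Chigansky and Kleptsyna \cite{CK23} proved local asymptotic normality (LAN) for the Hurst and scale parameters of the mixed noise. Cai and Zhang \cite{CZ25}, whose paper is our starting point, used the innovation representation to prove LAN jointly for the drift and $H$ in the mixed O-U process. High-frequency samples of that process are treated in \cite{CSZ26}. For nonlinear equations with additive, purely fractional noise and known $H$, LAN is proved in \cite{LNT19}. For the scalar mixed equation with state-dependent coefficients, Kozachenko, Melnikov and Mishura \cite{KMM15} found that the standard construction of the MLE is not available, and they gave conditions for the consistency of a substitute. We know of no published large-time LAN or efficiency result for mixed equations with general state-dependent coefficients.

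The difficulty is that, unless $\sigma^{-1}c_\beta$ is constant, the equation is not driven by one Gaussian process that can be read off the data. The proofs in \cite{CK23,CZ25} rest on the Laplace transform of the solution $g$ of
\begin{equation}\label{eq:g}
g(t,s)+\int_0^tK_H(r-s)g(t,r)\,dr=K_H(s),\qquad K_H(s)=H(2H-1)|s|^{2H-2},
\end{equation}
and hence on a convolution structure which is lost in \eqref{eq:model}.

Our objective is to prove LAN and the efficiency of the MLE for \eqref{eq:model} with $H>3/4$, under the smoothness, ellipticity, dissipativity and identifiability conditions (A1)--(A3) below. The fractional noise is conditionally Gaussian given the observation, in the sense of Liptser and Shiryaev \cite{LS01}. This replaces \eqref{eq:g} by a factorization of Gohberg--Krein type \cite{GK70} with a random potential, and gives the likelihood. The main work is to control this factorization as $T\to\infty$ without solving it. We do so uniformly over all paths, using Macaev's theorem on triangular truncation and the fact that $K_H$ is the Green function of a stable process.

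\section{Main Result}
\subsection{The LAN Property and H\'ajek Lower Bound}
\begin{defn}
A family $(\PP^T_\vartheta)$ is LAN at $\vartheta_0$ with nonsingular matrices $\phi(T)\to0$ if, for every $u$,
\[
\log\frac{d\PP^T_{\vartheta_0+\phi(T)u}}{d\PP^T_{\vartheta_0}}=u^\top Z_T-\frac12|u|^2+o_{\PP}(1)
\]
under $\PP^T_{\vartheta_0}$, where $Z_T$ converges in law to a standard normal vector $Z$.
\end{defn}

Let $w\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. In a LAN family every estimator $\tilde\vartheta_T$ satisfies
\begin{equation}\label{eq:hajek}
\lim_{N\to\infty}\liminf_{T\to\infty}\sup_{|u|\le N}\E_{\vartheta_0+\phi(T)u}\,w\big(\phi(T)^{-1}(\tilde\vartheta_T-\vartheta_0)-u\big)\ge \E\,w(Z),
\end{equation}
see \cite[Section II.12]{IH81}. We call an estimator \emph{asymptotically efficient} if, for all such $w$ and all $N$, the supremum in \eqref{eq:hajek} converges to $\E\,w(Z)$.

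\subsection{Main Theorem: LAN and the MLE for Mixed Diffusions}
The parameter $\theta=(H,\alpha,\beta)$ ranges over a compact rectangle $\Theta$, on which $3/4<H_-\le H\le H_+<1$. We put $\vartheta=(\theta,\mu)\in\Theta\times\R^m$. The conditions are as follows.
\begin{enumerate}
\item[(A1)] The functions $\sigma(x)$, $\sigma(x)^{-1}$ and $c_\beta(x)$ are smooth and bounded, together with all their derivatives in $(x,\beta)$. The drift is smooth in $\alpha$, and each $\partial_\alpha^\nu f_\alpha$, $|\nu|\ge0$, is Lipschitz in $x$ uniformly in $\alpha$.
\item[(A2)] For some $\kappa,C>0$ and all $x,\alpha,\beta$, we have $x^\top f_\alpha(x)\le C-\kappa|x|^2$ and $c_\beta(x)^\top c_\beta(x)\ge\kappa\,\Id_m$.
\item[(A3)] Let $\mathcal C=\{c_{\beta_0}(\cdot)v:v\in\R^m\}$. For $\beta\ne\beta_0$ and $u\neq0$, neither $c_\beta c_\beta^\top-c_{\beta_0}c_{\beta_0}^\top$ nor $u\cdot\nabla_\beta(c_\beta c_\beta^\top)|_{\beta_0}$ vanishes identically. For $\alpha\ne\alpha_0$ and $u\ne0$, neither $f_\alpha-f_{\alpha_0}$ nor $u\cdot\nabla_\alpha f_\alpha|_{\alpha_0}$ belongs to $\mathcal C$.
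\end{enumerate}
Under (A1), equation \eqref{eq:model} has a unique strong solution \cite{GN08}. Let $\PP^T_\vartheta$ be its law on $C([0,T],\R^d)$, and let $\PP^T$ be the law of $dX=\sigma(X)dW$, $X_0=x_0$. Define
\[
\rho_t=(\sigma^{-1}c_\beta)(X_t),\quad V_t=\rho_t^\top\rho_t,\quad a_t=(\sigma^{-1}f_\alpha)(X_t)+\rho_t\mu,\quad Y_t=\int_0^t\sigma^{-1}(X_s)\,dX_s .
\]
Under $\PP^T$ the process $Y$ is a Brownian motion.

We write $\|\cdot\|$ for the norm of $L^2[0,T]$ and $\langle\varphi,\psi\rangle=\int_0^T\varphi^\top\psi\,dt$, also for matrix functions. Kernels are identified with integral operators, and $\rho$ and $V$ with multiplication operators. Let $K(t,s)=K_H(t-s)\Id_m$ and $A=\rho K\rho^\top$, and let $A_s$ be the compression of $A$ to $L^2[0,s]$. Our basic object is the Volterra kernel
\begin{equation}\label{eq:gamma}
\gamma(t,s)=K(t,s)-\big\langle\rho K(\cdot,t),\,(1+A_s)^{-1}\rho K(\cdot,s)\big\rangle_{L^2[0,s]},\qquad s<t,
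\end{equation}
with $\gamma(t,s)=0$ for $s\ge t$. It depends on the path only up to the \emph{earlier} time $s$. We can therefore define
\[
\ell=\rho\gamma\rho^\top,\qquad L=1+\ell,\qquad \ell[dY]_t=\rho_t\int_0^t\gamma(t,s)\rho_s^\top\,dY_s ,
\]
where the integral is an It\^o integral, and the adapted process
\begin{equation}\label{eq:b}
b=b(X,\vartheta)=L^{-1}\big(a+\ell[dY]\big).
\end{equation}

\begin{thm}\label{th:lik}
Assume (A1) and $H\in(3/4,1)$. Then $\PP^T_\vartheta\sim\PP^T$ and
\begin{equation}\label{eq:lik}
\frac{d\PP^T_\vartheta}{d\PP^T}=\exp\Big(\int_0^Tb_t^\top dY_t-\frac12\int_0^T|b_t|^2dt\Big).
\end{equation}
Under $\PP_\vartheta^T$, the process $\Bb_t=Y_t-\int_0^tb_sds$ is a Brownian motion in the filtration of $X$, and
\begin{equation}\label{eq:innov}
dX_t=\sigma(X_t)\big(b_t\,dt+d\Bb_t\big),\qquad b=a+\ell[d\Bb].
\end{equation}
The likelihood has a version which is continuous in $\vartheta$.
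\end{thm}

Put $\lambda_H=2H\,\Gamma(3-2H)\Gamma(H+\frac12)/\Gamma(\frac32-H)$. The following is our main result.

\begin{thm}\label{th:main}
Assume (A1) and (A2), and let $\vartheta_0=(\theta_0,\mu_0)$ with $\theta_0$ in the interior of $\Theta$.
\begin{enumerate}[(i)]
\item The limit
\[
I(\vartheta_0)=\lim_{T\to\infty}\frac1T\int_0^T\nabla_\theta b_t(X,\vartheta_0)^\top\nabla_\theta b_t(X,\vartheta_0)\,dt
\]
exists in $\PP_{\vartheta_0}$-probability and is not random. It is positive definite under (A3). If $u\cdot\nabla_\alpha f_\alpha|_{\alpha_0}\in\mathcal C$, then $(0,u,0)$ lies in its kernel.
\item Under (A3), the family $(\PP^T_\vartheta)$ is LAN at $\vartheta_0$ with
\[
\phi(T)=\diag\Big(T^{-1/2}I(\vartheta_0)^{-1/2},\ \lambda_{H_0}^{1/2}\,T^{H_0-1}\,\Id_m\Big).
\]
\item Under (A3), the likelihood attains its maximum on $\Theta\times\R^m$. Every measurable maximizer $\hat\vartheta_T$ satisfies $\phi(T)^{-1}(\hat\vartheta_T-\vartheta_0)=Z_T+o_{\PP}(1)$ and is asymptotically efficient.
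\end{enumerate}
If some of $H,\alpha,\beta,\mu$ are known, the same statements hold with those coordinates deleted.
\end{thm}

\begin{remark}
By \cite{Ch01}, the equivalence in Theorem \ref{th:lik} fails for $1/2<H\le3/4$ already with constant coefficients. We do not claim a closed formula for $I(\vartheta_0)$ in the general model.
\end{remark}

\subsection{Examples}
\emph{The mixed O-U process.} Take $d=m=1$, $\sigma=c=1$, $\mu=0$ and $f_\alpha(x)=-\alpha x$ with $\alpha>0$. Part (ii) is then the LAN property of \cite{CZ25}. Part (iii) shows that the joint MLE of $(H,\alpha)$ over a compact rectangle attains the bound, which is anticipated there without proof.

\emph{Multiplicative noise changes the rate for the mean.} Consider the scalar equation
\[
dX_t=(\alpha_1-\alpha_2X_t)\,dt+\sigma(X_t)\,dW_t+c(X_t)\,dB_t^H,\qquad\alpha_2>0,
\]
with known $\sigma$ and $c$ satisfying (A1) and (A2). If $c$ is constant, then $\alpha_1/c$ plays the role of $\mu$, and the optimal rate for $\alpha_1$ is $T^{1-H}$, which is slower than $T^{1/4}$. If $c$ is not constant, it is not affine either, because it is bounded. Then (A3) holds and $(H,\alpha_1,\alpha_2)$ is estimated at rate $\sqrt T$.

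\emph{Drifts with several wells.} In any dimension, let $c_\beta=\beta c$ with $\beta>0$, where $\sigma$ and $c$ satisfy (A1) and (A2). Let $f_\alpha(x)=-x+\sum_i\alpha_i\psi_i(x)$ with bounded Lipschitz $\psi_i$. The theorem applies whenever the vector fields $\psi_i$ and the columns of $c$ are linearly independent as functions. No contraction property is needed.

\section{Useful Lemmas for the Kernel $\gamma(t,s)$}
This section is deterministic. In the first lemma, $K$ is any nonnegative definite scalar kernel in $L^2([0,T]^2)$ multiplied by $\Id_m$, and $\rho$ is any bounded measurable matrix function.

\begin{lem}\label{lem:fact}
The map $(K,\rho)\mapsto\gamma$ given by \eqref{eq:gamma} is smooth from $L^2\times L^\infty$ to $L^2$, with derivatives bounded on bounded sets of such pairs. Moreover,
\begin{equation}\label{eq:fact}
K=\gamma+\gamma^*+\gamma V\gamma^*,\qquad LL^*=1+A,
\end{equation}
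and for all $F\in L^2[0,T]$,
\begin{equation}\label{eq:contr}
\|L^{-1}F\|^2=\langle F,(1+A)^{-1}F\rangle\le\|F\|^2 .
\end{equation}
\end{lem}

\begin{proof}
The resolvents $(1+A_s)^{-1}$ are contractions, and they are smooth in $(K,\rho)$ uniformly in $s$. The last term of \eqref{eq:gamma} is multilinear in its five factors. It is bounded by $\|\rho\|_\infty^2\|K(\cdot,t)\|\,\|K(\cdot,s)\|$ times the norm of the resolvent. This proves the first claim, so it suffices to prove \eqref{eq:fact} for kernels of finite rank, $K(t,s)=e_te_s^\top$. For these, Woodbury's identity gives
\begin{equation}\label{eq:finite}
\gamma(t,s)=e_t\Sigma_se_s^\top,\qquad \Sigma_s=\Big(\Id+\int_0^se_r^\top V_re_r\,dr\Big)^{-1}.
\end{equation}
We have $\Id=\Sigma_s+\int_0^s\Sigma_re_r^\top V_re_r\Sigma_r\,dr$. Multiplying by $e_t$ and $e_s^\top$, we get
\begin{equation}\label{eq:ricc}
K(t,s)-\gamma(t,s)=\int_0^s\gamma(t,r)V_r\gamma(s,r)^\top dr,\qquad s<t,
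\end{equation}
which yields \eqref{eq:fact}. A Volterra operator with square integrable kernel is quasinilpotent. Hence $L$ has a causal inverse, and \eqref{eq:contr} follows.
\end{proof}

For the rest of the section we assume (A1) and (A2), fix an arbitrary continuous path $X$, and take $K=K_H$ and $T\ge1$. \emph{No constant depends on the path or on $T$.} After decreasing $\kappa$ we have $V\ge\kappa$, so $\rho^+=V^{-1}\rho^\top$ is a bounded left inverse of $\rho$. The Fourier transform of $K_H$ is
\[
\hat K_H(\lambda)=\Gamma(2H+1)\sin(\pi H)\,|\lambda|^{1-2H}.
\]
We use the normalized Schatten norms $[S]_q=(T^{-1}\tr|S|^q)^{1/q}$, which satisfy H\"older's inequality. In particular $[\gamma]_2^2=T^{-1}\iint|\gamma|^2$.

For an integer $R$, cut $[0,T]$ into blocks at the multiples of $R$. Let $K^R(t,s)$ equal $K(t,s)$ when $t$ and $s$ lie in the same block, and zero otherwise. The objects built from $K^R$ are denoted by $A^R,\gamma^R,\ell^R,L^R$. By \eqref{eq:gamma} they are block diagonal, and each block depends only on the corresponding piece of the path.

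\begin{lem}\label{lem:schatten}
Let $\partial^\nu$ be any partial derivative in $\theta$, $|\nu|\ge0$, and let $\eps>0$.
\begin{enumerate}[(a)]
\item $[\partial^\nu\gamma]_2\le C_\nu$ on $\Theta$.
\item $\|\partial^\nu L^{-1}\|_\op\le C_{\nu,\eps}T^\eps$ and $\|\partial^\nu(L^{-1}\rho)\|\le C_{\nu,\eps}T^\eps\|L^{-1}\rho\|$ on $\Theta$. Here $L^{-1}$ acts on the columns of the function $\rho$.
\item For each $\theta$, $[\gamma-\gamma^R]_2\to0$ as $R\to\infty$, uniformly in $T$ and in the path.
\end{enumerate}
\end{lem}

\begin{proof}
We use three standard facts.
\begin{itemize}
\item The compression to $[0,T]$ of a Fourier multiplier $\varphi$ has $[\cdot]_q$-norm at most $C\|\varphi\|_{L^q(\R)}$. This follows by interpolation between $q=1$ and $q=\infty$.
\item The truncation $\mathcal T$ of a kernel to $\{s<t\}$ satisfies $[\mathcal TS]_q\le C_q[S]_q$ for $1<q<\infty$. This is Macaev's theorem \cite[Chapter III]{GK70}.
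\item The singular values of $S=S'+S''$ satisfy $s_{2i-1}(S)\le s_i(S')+s_i(S'')$. Consequently
\begin{equation}\label{eq:split}
T^{-1}\sum_i\min\big(s_i(S),s_i(S)^2\big)\le C\big([S']_1+[S'']_2^2\big).
\end{equation}
\end{itemize}

\emph{Step 1: the size of $\gamma$.} Fix $r>1$ with $r(2H_+-1)<1$. Split $K=K'+K''$ according to $|\lambda|\le1$ and $|\lambda|>1$. Since $H_->3/4$,
\begin{equation}\label{eq:Ksplit}
[K']_1+[K']_r+[K'']_2+\|K''\|_\op\le C .
\end{equation}
The Carleman determinant of $1+\ell$ equals one, and $\det_2(LL^*)=\det_2(L)\det_2(L^*)e^{-\tr\ell\ell^*}$, see \cite[Chapter 9]{Si05}. Thus $\tr\ell\ell^*=\tr(A-\log(1+A))$. As $x-\log(1+x)\le\min(x,x^2)$ for $x\ge0$, inequality \eqref{eq:split} gives $[\ell]_2\le C$. Next,
\[
\ell\ell^*\le2LL^*+2\le C+2\rho K'\rho^\top .
\]
So for each $i$, either $s_i(\ell)^2\le2C$ or $s_i(\ell)^2\le4s_i(\rho K'\rho^\top)$. Hence $[\ell]_{2r}\le C$. Since $\gamma=\rho^+\ell(\rho^+)^\top$, the same bounds hold for $\gamma$. Put $M=1+\gamma V$ and define $q_*$ by $1/q_*+1/(2r)=1/2$. We have proved
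\begin{equation}\label{eq:MS}
[\gamma]_2\le C,\qquad [MS]_2\le[S]_2+C[S]_{q_*}\quad\text{for all }S .
\end{equation}

\emph{Step 2: differentiating the factorization.} With $Q=V^{-1}$, identity \eqref{eq:fact} reads $Q+K=MQM^*$. Writing $M^{-*}=(M^{-1})^*$, we deduce
\begin{equation}\label{eq:Minv}
\|M^{-1}\|_\op\le C,\qquad 0\le M^{-1}KM^{-*}\le C .
\end{equation}
So $U=1-M^{-1}=M^{-1}\gamma V$ is bounded in operator norm and in $[\cdot]_2$, and hence in $[\cdot]_q$ for all $q\ge2$. Let a dot denote a first derivative. The operator $\Xi=M^{-1}\dot M$ has a Volterra kernel, and
\[
\Xi Q+Q\Xi^*=M^{-1}(\dot K+\dot Q)M^{-*}-\dot Q .
\]
Therefore
\begin{equation}\label{eq:Xi}
\Xi=\mathcal T\big(M^{-1}\dot KM^{-*}-U\dot Q-\dot QU^*+U\dot QU^*\big)\,V .
\end{equation}

We claim that $E_j=M^{-1}(\partial_H^jK)M^{-*}$ is bounded in $[\cdot]_q$ for all $j\ge1$ and $2\le q<\infty$. On $|\lambda|\ge1$ the symbol $\partial^j_H\hat K_H$ is in $L^q$. On $2^{-n}\le|\lambda|<2^{1-n}$, $n\ge1$, its modulus is at most $Cn^j\hat K_H$. By \eqref{eq:Minv}, the corresponding piece of $E_j$ has operator norm at most $Cn^j$. Its $[\cdot]_1$-norm is at most $Cn^j2^{-n(2-2H_+)}$. Its $[\cdot]_q$-norm is then at most $Cn^j2^{-n(2-2H_+)/q}$, which is summable in $n$. This proves the claim.

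Let $\mathcal S$ be the class of operators obtained from $U$ and the $E_j$ by finitely many linear combinations, products, adjoints, truncations $\mathcal T$, and multiplications by $V$, $Q$ and their $\theta$-derivatives. By H\"older's inequality and Macaev's theorem, each member of $\mathcal S$ is bounded in every $[\cdot]_q$, $2\le q<\infty$. Its operator norm is at most $T^{1/q}$ times this norm, so it is $O(T^\eps)$. By \eqref{eq:Xi}, $\Xi\in\mathcal S$. Moreover
\[
\dot U=\Xi-\Xi U,\qquad \dot E_j=\dot HE_{j+1}-\Xi E_j-E_j\Xi^*,
\]
so $\mathcal S$ is closed under differentiation. By induction, for $|\nu|\ge1$,
\[
\partial^\nu M=MS_\nu,\qquad\partial^\nu M^{-1}=S'_\nu M^{-1},\qquad S_\nu,S_\nu'\in\mathcal S .
\]
Now (a) follows from \eqref{eq:MS} and $\gamma=(M-1)Q$. Part (b) follows from $L^{-1}=1-\rho U\rho^+$ and $L^{-1}\rho=\rho M^{-1}\Id_m$, where $\Id_m$ is viewed as a constant function.

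\emph{Step 3: cutting into blocks.} Let $K_\tau=(1-\tau)K+\tau K^R$ for $0\le\tau\le1$. Taking the block diagonal part preserves positivity and contracts all Schatten norms. So $K_\tau$ has a splitting as in \eqref{eq:Ksplit}, and \eqref{eq:MS} and \eqref{eq:Minv} hold for it. Formula \eqref{eq:Xi}, with $\dot Q=0$, gives
\[
\partial_\tau\gamma_\tau=M_\tau\,\mathcal T(S_\tau),\qquad S_\tau=M_\tau^{-1}(K^R-K)M_\tau^{-*}.
\]
Put $\bar\tau=\min(\tau,1-\tau)$. Both $K$ and $K^R$ are at most $K_\tau/\bar\tau$, so $\|S_\tau\|_\op\le C/\bar\tau$.

Split $K$ at $|\lambda|=\delta$, and let $k_\delta\in L^2(\R)$ be the convolution kernel of the high frequency part. The low frequency part of $K^R-K$ has $[\cdot]_1$-norm at most $C\delta^{2-2H}$. The high frequency part has squared $[\cdot]_2$-norm at most $C\int k_\delta(u)^2\min(1,|u|/R)\,du$. Choose $\delta$ small and then $R$ large. It follows that the left side of \eqref{eq:split} for $S_\tau$ is at most some $\eta_R$, independent of $\tau$, with $\eta_R\to0$. Hence $[S_\tau]_q^q\le C\bar\tau^{1-q}\eta_R$ for $q\ge2$. By \eqref{eq:MS},
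\[
[\gamma-\gamma^R]_2\le C\sum_{q\in\{2,q_*\}}\eta_R^{1/q}\int_0^1\bar\tau^{\,1/q-1}d\tau\longrightarrow0 .\qedhere
\]
\end{proof}

Normalized Schatten norms do not control the action of an operator on one given function. The next lemma does this for the resolvent.

\begin{lem}\label{lem:FK}
There are numbers $\eps_R\to0$ such that, for all $\theta\in\Theta$, $T\ge R$ and bounded $F$,
\[
\big\|(1+A)^{-1}F-(1+A^R)^{-1}F\big\|\le\eps_R\sqrt T\,\|F\|_\infty .
\]
\end{lem}

\begin{proof}
Let $S$ be the symmetric stable process on $\R$ with characteristic exponent $1/\hat K_H$. Its index is $2H-1<1$, and its Green kernel is $K_H$. Write $\mathsf E_t$ for expectation when $S_0=t$. For an interval $\Lambda\subset[0,T]$, put $V^\Lambda=V\mathbf 1_\Lambda$ and $\varphi=\rho^\top F\mathbf 1_\Lambda$. Solve $\frac{d}{dr}\mathcal M_r=-\mathcal M_rV^\Lambda(S_r)$ with $\mathcal M_0=\Id_m$, and set
\[
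u_\Lambda(t)=\mathsf E_t\int_0^\infty\mathcal M_r\,\varphi(S_r)\,dr .
\]
The matrix $\mathcal M_r$ has operator norm at most $\exp(-\kappa\int_0^r\mathbf 1_\Lambda(S_q)dq)$, so $u_\Lambda$ is bounded. We have $\Id_m-\mathcal M_r=\int_0^rV^\Lambda(S_q)\mathcal M_q^{-1}\mathcal M_r\,dq$. The Markov property then gives $K\varphi-u_\Lambda=K(V^\Lambda u_\Lambda)$. This means that $F-\rho u_\Lambda=(1+A_\Lambda)^{-1}F$ on $\Lambda$, where $A_\Lambda$ is the compression of $A$ to $L^2(\Lambda)$.

Let $\Lambda$ be the block containing $t$, and let $\zeta$ be the exit time of $S$ from $\Lambda$. The integrands defining $u_\Lambda(t)$ and $u_{[0,T]}(t)$ coincide up to time $\zeta$. In each of them, the integral over $(\zeta,\infty)$ is at most $C\|F\|_\infty e^{-\kappa\zeta}$. Therefore
\[
|u_\Lambda(t)-u_{[0,T]}(t)|\le C\|F\|_\infty\,\chi\big(\mathrm{dist}(t,\partial\Lambda)\big),\qquad \chi(x)=\sup_H\mathsf E_0\,e^{-\kappa\zeta_x},
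\]
where $\zeta_x$ is the exit time from $(-x,x)$. By L\'evy's inequality, $\zeta_x\le r$ has probability at most $Crx^{1-2H_-}$ for $x\ge1$. So $\chi(x)\to0$ as $x\to\infty$. There are at most $2T/R$ blocks, and the claim holds with $\eps_R^2=CR^{-1}\int_0^R\chi^2$.
\end{proof}

The last lemma is the source of the slow rate.

\begin{lem}\label{lem:const}
Uniformly over $\Theta$ and unit vectors $v\in\R^m$,
\[
\|L^{-1}\rho v\|^2=\lambda_H^{-1}T^{2-2H}+O(T^{3-4H}),\qquad\|(1+A)^{-1}\rho v\|^2=O(T^{3-4H}).
\]
\end{lem}

\begin{proof}
By \cite{NVV99}, the function
\[
e(s)=\frac{(s(T-s))^{1/2-H}}{2H\,\Gamma(\frac32-H)\Gamma(H+\frac12)}
\]
satisfies $\int_0^TK_H(t-s)e(s)ds=1$ on $[0,T]$, and $\int_0^Te=T^{2-2H}/\lambda_H$. Put $\psi=e\,(\rho^+)^\top v$. Then $A\psi=\rho v$ and $\|\psi\|^2\le CT^{3-4H}$. The function $y=(1+A)^{-1}\rho v=\psi-(1+A)^{-1}\psi$ satisfies $\|y\|\le\|\psi\|$. Finally, by \eqref{eq:contr},
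\[
\|L^{-1}\rho v\|^2=\langle\rho v,y\rangle=\langle\rho v,\psi\rangle-\langle y,\psi\rangle=\int_0^Te+O(\|\psi\|^2).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:lik} and an Ergodic Lemma}
Fix $\eta\in(1/2,3/4)$. For a deterministic $\eta$-H\"older path $\omega$, let $X^{x,\omega}$ solve \eqref{eq:model} with initial value $x$ and with $\omega$ in place of $B^H$. The next lemma uses the usual flow transformation, as in \cite{CDFO13}.

\begin{lem}\label{lem:flow}
Under (A1), $X^{x,\omega}$ is a Markov process whose transition laws are equivalent to Lebesgue measure. As a random element of $C([0,T],\R^d)$, it is continuous in probability in $(x,\omega)\in\R^d\times C^\eta$.
\end{lem}

\begin{proof}
Let $\varphi_t$ be the flow of the Young equation $d\varphi=c_\beta(\varphi)d\omega$. It consists of smooth diffeomorphisms. The maps $\varphi_t^{\pm1}(x)-x$ and their spatial derivatives are bounded on $[0,T]\times\R^d$, are H\"older in $t$, and depend continuously on $\omega$ \cite[Chapter 11]{FV10}. Put
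\[
\tilde\sigma=(D\varphi)^{-1}\sigma(\varphi),\qquad\tilde f=(D\varphi)^{-1}\Big((f_\alpha+c_\beta\mu)(\varphi)-\tfrac12\sum_{i,j}(\tilde\sigma\tilde\sigma^\top)_{ij}\,\partial_i\partial_j\varphi\Big).
\]
By It\^o's formula and uniqueness, $X_t=\varphi_t(\xi_t)$, where $d\xi=\tilde f(t,\xi)dt+\tilde\sigma(t,\xi)dW$. The drift $\tilde f$ is locally Lipschitz and has linear growth. The matrix $\tilde\sigma$ is bounded, uniformly nondegenerate, Lipschitz in space and H\"older in time. The Markov property and the continuity are standard for such It\^o equations. Without drift, the transition density exists and is strictly positive \cite[Chapters 1 and 2]{Fr64}. By Girsanov's theorem, the drift does not change null sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lik}]
Let $B^n$ be the piecewise linear interpolation of $B^H$ on the $n$th dyadic partition of $[0,T]$, and let $X^n=X^{x_0,B^n}$. Since $B^n\to B^H$ in $C^\eta$, the laws $\PP^n$ of $X^n$ converge weakly to $\PP^T_\vartheta$. Write $\dot B^n_t=e_t\zeta$, with a deterministic matrix function $e$ and a standard normal vector $\zeta$. The kernel $K_n(t,s)=e_te_s^\top$ is the average of $K$ over dyadic squares. As $H>3/4$, we have $K_n\to K$ in $L^2([0,T]^2)$.

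We apply Girsanov's theorem conditionally on $\zeta$. The density process of $\PP^n$ with respect to $\PP^T$ is
\[
\mathcal Z^n_t=\int\exp\Big(\int_0^t(a_s+\rho_se_sz)^\top dY_s-\frac12\int_0^t|a_s+\rho_se_sz|^2ds\Big)\,N(0,\Id)(dz).
\]
The exponent is quadratic in $z$. After normalization, the measure being integrated is therefore Gaussian, with covariance $\Sigma_t$ from \eqref{eq:finite} and mean $\hat\zeta_t=\Sigma_t\int_0^te_s^\top\rho_s^\top(dY_s-a_sds)$. With $b^n=a+\rho e\hat\zeta$, It\^o's formula gives
\[
d\mathcal Z^n_t=\mathcal Z^n_t(b_t^n)^\top dY_t,\qquad d\hat\zeta_t=\Sigma_te_t^\top\rho_t^\top(dY_t-b^n_tdt).
\]
By \eqref{eq:finite}, $b^n=a+\ell_n[dY]-\ell_nb^n$, where $\ell_n$ is built from $K_n$. Thus $b^n$ is given by \eqref{eq:b} with $K_n$ in place of $K$.

By Lemma \ref{lem:fact}, $\gamma_n\to\gamma$ in $L^2$ uniformly over paths, and all $L_n^{-1}$ are contractions. It\^o's isometry then gives $b^n\to b$ in $L^2(dt\otimes\PP^T)$. So $\mathcal Z^n_T$ converges in $\PP^T$-probability to the right side $\mathcal Z_T$ of \eqref{eq:lik}.

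Under $\PP^n$, the process $\Bb{}^n=Y-\int b^ndt$ is a Brownian motion and $b^n=a+\ell_n[d\Bb{}^n]$. The last term is bounded in $L^2(dt\otimes\PP^n)$ uniformly in $n$. Since $a$ has linear growth in $X$, Gronwall's lemma gives $\sup_n\E^n\|b^n\|^2<\infty$. The entropies $\E^n\log\mathcal Z^n_T=\frac12\E^n\|b^n\|^2$ are therefore bounded, and $(\mathcal Z_T^n)$ is uniformly integrable under $\PP^T$. Hence $\PP^n\to\mathcal Z_T\cdot\PP^T$ in total variation. This proves \eqref{eq:lik}, and equivalence holds because $\mathcal Z_T>0$. Girsanov's theorem and \eqref{eq:b} give \eqref{eq:innov}.

Finally, Lemma \ref{lem:fact} shows that $\vartheta\mapsto b$ is smooth with values in $L^2(dt\otimes\PP^T)$. Sobolev's embedding provides smooth versions of $b$ and of $\int b^\top dY$.
\end{proof}

From now on (A1) and (A2) hold. The symbols $\PP$, $\E$, $b^0$ and $\Bb$ refer to the true value $\vartheta_0$.

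\begin{lem}\label{lem:erg}
For $T\ge1$ we have $\E\|X\|^2+\E\|b^0\|^2\le CT$. There is a law $\Pi$ on $C(\R_+,\R^d)$ such that, for every integer $R\ge1$ and every measurable $\Psi\ge0$,
\[
\frac1n\sum_{j=1}^n\Psi(X_{jR+\cdot})\longrightarrow\int\Psi\,d\Pi\qquad\PP\text{-a.s.}
\]
Under $\Pi$, the law of $(X_s,X_{s+1})$ is equivalent to Lebesgue measure for every $s>0$.
\end{lem}

\begin{proof}
Lemma \ref{lem:schatten}(a) gives $\E\|\ell[d\Bb]\|^2\le CT$. By \eqref{eq:innov} and (A2), the drift of $|X_t|^2$ is at most $C-\kappa|X_t|^2+C|\ell[d\Bb]_t|^2$. The moment bounds follow.

Regard $\omega=(B^H_{j+\cdot}-B^H_j)_{j\ge0}$ as a sequence in the separable $\eta$-H\"older space on $[0,1]$, with law $\mathbf Q$. It is stationary and Gaussian and its covariances tend to zero, so the shift $\tau$ is mixing. By Lemma \ref{lem:flow}, $(\tau^j\omega,X_j)$ is a Feller chain. The Ces\`aro averages of its laws are tight, by the moment bounds and \eqref{eq:innov}. So it has an invariant law $\pi$ with first marginal $\mathbf Q$. Let $\Pi$ be the law of $X^{x,\omega}$ when $(\omega,x)\sim\pi$ is independent of $W$. The last assertion follows from Lemma \ref{lem:flow}.

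By the same lemma, one step of the chain maps every law with first marginal $\mathbf Q$ to a law equivalent to $\mathbf Q\otimes\mathrm{Leb}$. Hence $\pi\sim\mathbf Q\otimes\mathrm{Leb}$, and the $\PP$-law of $X_{R+\cdot}$ is equivalent to $\Pi$. By Birkhoff's theorem, it remains to show that the time shift by $R$ is ergodic under $\Pi$.

Let $G$ be an invariant event, and let $h(\omega,x)$ be the probability that $X^{x,\omega}\in G$. Then $h(\tau^{jR}\omega,X_{jR})$ is a stationary bounded martingale converging to $\mathbf 1_G$, so it is constant in $j$. It follows that $h(\omega,x)=h(\tau^R\omega,y)$ for $\mathbf Q\otimes\mathrm{Leb}\otimes\mathrm{Leb}$-almost all $(\omega,x,y)$. Thus $h$ is a $\tau^R$-invariant function of $\omega$ alone. It is therefore constant, and $G$ is trivial.
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\subsection{The Proof Roadmap}
As in \cite{CK23,CZ25}, we compare innovation drifts. Define
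\[
\Phi^\theta=a^{(\theta,\mu_0)}+\ell_\theta[d\Bb],\qquad F^\theta=\int_0^1\nabla\Phi^{\theta_0+s(\theta-\theta_0)}\,ds .
\]
Then $\Phi^{\theta_0}=b^0$ and $\Phi^\theta-\Phi^{\theta_0}=F^\theta(\theta-\theta_0)$. Substituting $dY=b^0dt+d\Bb$ in \eqref{eq:b}, we obtain
\begin{equation}\label{eq:diff}
b(X,\vartheta)-b^0=L_\theta^{-1}\big(F^\theta(\theta-\theta_0)+\rho_\theta(\mu-\mu_0)\big).
\end{equation}
In particular $\nabla_\theta b(X,\vartheta_0)=L_{\theta_0}^{-1}F^{\theta_0}$. With $H$ the first coordinate of the running parameter $\theta$, put
\begin{gather*}
D^\theta=\big(T^{-1/2}L_\theta^{-1}F^\theta,\ T^{H-1}L_\theta^{-1}\rho_\theta\big),\qquad z(\vartheta)=\big(\sqrt T(\theta-\theta_0),\ T^{1-H}(\mu-\mu_0)\big),\\
\Delta_T(\theta)=\int_0^T(D^\theta_t)^\top d\Bb_t,\qquad\Gamma_T(\theta)=\langle D^\theta,D^\theta\rangle .
\end{gather*}
By \eqref{eq:lik} and \eqref{eq:diff}, we have the exact formula
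\begin{equation}\label{eq:exact}
\log\frac{d\PP^T_\vartheta}{d\PP^T_{\vartheta_0}}=z^\top\Delta_T(\theta)-\frac12z^\top\Gamma_T(\theta)z,\qquad z=z(\vartheta).
\end{equation}
For continuous versions it holds simultaneously for all $\vartheta$. We need three lemmas.

\begin{lem}\label{key1}
For every $\eps>0$, $\ \sup_\Theta\big(|\Delta_T|+|\nabla\Delta_T|+|\nabla\Gamma_T|\big)=O_\PP(T^\eps)$.
\end{lem}

\begin{lem}\label{key2}
There is a continuous nonrandom matrix function $J$ on $\Theta$ such that, in probability,
\[
\sup_{\theta\in\Theta}\big|\Gamma_T(\theta)-\diag\big(J(\theta),\lambda_H^{-1}\Id_m\big)\big|\longrightarrow0 .
\]
\end{lem}

\begin{lem}\label{key3}
Under (A3), $J(\theta_0)$ is positive definite, and $(\theta-\theta_0)^\top J(\theta)(\theta-\theta_0)\ge c|\theta-\theta_0|^2$ on $\Theta$ for some $c>0$.
\end{lem}

These lemmas imply the theorem as follows. Part (i) holds with $I(\vartheta_0)=J(\theta_0)$. For its last claim, note that if $u\cdot\nabla_\alpha f_\alpha|_{\alpha_0}=c_{\beta_0}v$, then the corresponding derivative of $b$ is $L^{-1}\rho v$. Its squared norm is $o(T)$ by Lemma \ref{lem:const}.

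On the set $|z(\vartheta)|\le T^{1/10}$ we have $|\theta-\theta_0|\le T^{-2/5}$, and so $T^{H-H_0}\to1$ uniformly. By Lemma \ref{key1}, uniformly on this set,
\begin{equation}\label{eq:quad}
\log\frac{d\PP^T_\vartheta}{d\PP^T_{\vartheta_0}}=z^\top\Delta_T(\theta_0)-\frac12z^\top\Gamma_T(\theta_0)z+O_\PP(T^{-1/5+\eps}).
\end{equation}
By Lemma \ref{key2}, $\Gamma_T(\theta_0)\to\Gamma_0=\diag(I(\vartheta_0),\lambda_{H_0}^{-1}\Id_m)$. The central limit theorem for stochastic integrals \cite[Theorem 1.19]{Ku04} shows that $Z_T=\Gamma_0^{-1/2}\Delta_T(\theta_0)$ is asymptotically standard normal. This proves (ii), with a remainder that is uniform over bounded sets of $u$.

The right side of \eqref{eq:exact} is a strictly concave quadratic function of $\mu$, with coefficients continuous on the compact set $\Theta$. So a maximizer $\hat\vartheta_T$ exists. Let $\hat z=z(\hat\vartheta_T)$. By Lemmas \ref{key2} and \ref{key3} there is $c'>0$ such that, with probability tending to one,
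\[
z(\vartheta)^\top\Gamma_T(\theta)z(\vartheta)\ge c'|z(\vartheta)|^2\qquad\text{for all }\vartheta .
\]
Since \eqref{eq:exact} is nonnegative at $\hat\vartheta_T$, on this event $|\hat z|\le(2/c')\sup_\Theta|\Delta_T|=O_\PP(T^\eps)$. Thus \eqref{eq:quad} applies at $\hat\vartheta_T$.

The quadratic function in \eqref{eq:quad} is maximal at $z^*=\Gamma_T(\theta_0)^{-1}\Delta_T(\theta_0)=O_\PP(1)$. As $\theta_0$ is interior, $z^*$ lies in the range of $z(\cdot)$ with probability tending to one. Comparing the likelihood at $\hat z$ and at $z^*$ gives
\[
(\hat z-z^*)^\top\Gamma_T(\theta_0)(\hat z-z^*)=o_\PP(1).
\]
Hence $\phi(T)^{-1}(\hat\vartheta_T-\vartheta_0)=Z_T+o_\PP(1)$. Let $u_T\to u$. By Le Cam's third lemma, $\phi(T)^{-1}(\hat\vartheta_T-\vartheta_0)-u_T$ is asymptotically standard normal under $\vartheta_0+\phi(T)u_T$. By compactness of $\{|u|\le N\}$, this is the efficiency claimed in (iii). Nothing in the argument changes when some parameters are fixed.

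The next three subsections prove the lemmas.

\subsection{Proof of Lemma \ref{key1}}
It\^o's isometry, Lemma \ref{lem:schatten}(a) and Lemma \ref{lem:erg} give $\sup_\Theta\E\|\partial^\nu\Phi^\theta\|^2\le C_\nu T$ for every $\nu$. For Hilbert space valued functions, Sobolev's inequality reads
\[
\sup_\Theta|G|^2\le C\sum_{|\nu|\le\dim\Theta}\int_\Theta|\partial^\nu G|^2d\theta .
\]
It yields
\begin{equation}\label{eq:supPhi}
\E\sup_\Theta\|\partial^\nu\Phi^\theta\|^2+\E\sup_\Theta\|\partial^\nu F^\theta\|^2\le C_\nu T .
\end{equation}
Together with Lemmas \ref{lem:schatten}(b) and \ref{lem:const}, this gives $\sup_\Theta\E\|\partial^\nu D^\theta\|^2\le C_{\nu,\eps}T^\eps$. The powers of $\log T$ that come from differentiating $T^{H-1}$ are absorbed in $T^\eps$. Since $\E|\partial^\nu\Delta_T(\theta)|^2=\E\|\partial^\nu D^\theta\|^2$, Sobolev's inequality applied to $\Delta_T$ and to $D$ finishes the proof.\qed

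\subsection{Proof of Lemma \ref{key2}}
By Lemma \ref{lem:const}, the lower right block of $\Gamma_T$ is $\lambda_H^{-1}\Id_m+O(T^{1-2H})$. The off-diagonal block is
\[
T^{H-3/2}\langle F^\theta,(1+A_\theta)^{-1}\rho_\theta\rangle=O_\PP(T^{1/2-H_-})
\]
uniformly in $\theta$, by the same lemma and \eqref{eq:supPhi}. It remains to treat $T^{-1}\langle F^\theta,(1+A_\theta)^{-1}F^\theta\rangle$.

Call $G$ a \emph{block process} if $\|G\|=O_\PP(\sqrt T)$ and, for some integer $R$ and some measurable $\psi$,
\[
G_{jR+s}=\psi\big(s,(X_{jR+r})_{0\le r\le R}\big),\qquad 0\le s<R,\ j\ge0 .
\]
The length $R$ can be replaced by any of its multiples. Call $G$ \emph{quasi-local} if for every $\eps>0$ there is a block process $\tilde G$ with $\limsup_T\PP(\|G-\tilde G\|>\eps\sqrt T)\le\eps$. Quasi-local processes form a vector space, which is closed under approximation in this sense. By Lemma \ref{lem:erg}, the condition $\|\tilde G\|=O_\PP(\sqrt T)$ forces $\int_0^R|\psi|^2ds$ to be $\Pi$-integrable. By truncation and the same lemma, $\tilde G$ can therefore be chosen bounded.

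\emph{Step 1: $F^\theta$ is quasi-local.} On each block, $\ell^R_\theta[dY]$ is the same Borel functional of the piece of path. To see this, choose a Borel version of the integral on $[0,R]$ for the driftless diffusion whose initial law is a mixture of its laws at all times $jR$. By the Markov property this version works on every block under $\PP^T$, and by Theorem \ref{th:lik} also under $\PP$.

At $\vartheta_0$, put $b^R=(L^R)^{-1}(a+\ell^R[dY])$. As in \eqref{eq:diff},
\[
b^R-b^0=(L^R)^{-1}\big(\ell^R[d\Bb]-\ell[d\Bb]\big).
\]
By \eqref{eq:contr} and Lemma \ref{lem:schatten}(c), $\sup_{T\ge1}T^{-1}\E\|b^R-b^0\|^2\to0$ as $R\to\infty$. So $b^R$ is a block process and $b^0$ is quasi-local.

Now fix any $\theta$. The operator $\ell_\theta^R$ maps block processes to block processes, and its norm is bounded by a constant depending only on $R$. Hence $\ell_\theta^R[d\Bb]=\ell^R_\theta[dY]-\ell^R_\theta b^0$ is quasi-local. Letting $R\to\infty$ and using Lemma \ref{lem:schatten}(c) again, we find that $\Phi^\theta$ is quasi-local. By \eqref{eq:supPhi}, difference quotients approximate $\nabla\Phi^\theta$, and Riemann sums approximate $F^\theta$, in the required sense. So the columns of $F^\theta$ are quasi-local.

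\emph{Step 2: convergence.} Let $G,G'$ be bounded block processes, and let $R$ be a common multiple of their lengths. Up to one incomplete block, $T^{-1}\langle G,(1+A^R_\theta)^{-1}G'\rangle$ is an ergodic average as in Lemma \ref{lem:erg}. It is Lipschitz in $\theta$, with a constant independent of $T$. So it converges uniformly in $\theta$ to a nonrandom function. Letting $R\to\infty$ in Lemma \ref{lem:FK}, we get the same conclusion for $T^{-1}\langle G,(1+A_\theta)^{-1}G'\rangle$. Since $\|(1+A_\theta)^{-1}\|_\op\le1$, the conclusion extends, in probability, to all quasi-local $G,G'$.

Thus, for each $\theta'$, the matrix $T^{-1}\langle F^{\theta'},(1+A_\theta)^{-1}F^{\theta'}\rangle$ converges uniformly in $\theta$. By \eqref{eq:supPhi}, it is Lipschitz in $\theta'$ with a constant that is $O_\PP(1)$. The convergence is therefore uniform in $(\theta,\theta')$, and the limit is continuous. Its restriction to $\theta'=\theta$ is $J(\theta)$.\qed

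\subsection{Proof of Lemma \ref{key3}}
By continuity of $J$ and compactness, it suffices to prove that $u^\top J(\theta_0)u>0$ for $u\ne0$, and that $(\theta-\theta_0)^\top J(\theta)(\theta-\theta_0)>0$ for $\theta\ne\theta_0$. We treat both cases together. In the first, set $\theta=\theta_0$ and let $\delta[\cdot]$ be the derivative at $\theta_0$ in the direction $u$. In the second, let $\delta[\cdot]$ be the value at $\theta$ minus the value at $\theta_0$. Put $F=\delta[\Phi]$ and suppose, to the contrary, that
\begin{equation}\label{eq:zero}
\langle F,(1+A_\theta)^{-1}F\rangle=o_\PP(T).
\end{equation}
For $T\ge2$, let $\overline\PP_T$ be the product of $\PP$ and the uniform law of a time $t\in[0,T-1]$. Let $(\mathcal F_t)$ be the filtration of $X$.

\emph{Step 1: $\rho^+F$ is almost constant on unit intervals.} Here $\rho$, $K$ and $A$ are taken at $\theta$. Let $y=(1+A)^{-1}F$, extended by zero to $\R$, and let $\xi=K_H*(\rho^\top y)$. Then $F=y+\rho\xi$ on $[0,T]$, and the left side of \eqref{eq:zero} equals $\|y\|^2+\langle\rho^\top y,K\rho^\top y\rangle$. For $0<h\le1$, the function $|e^{i\lambda h}-1|^2\hat K_H(\lambda)$ is bounded. By Plancherel's theorem,
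\[
\int_\R|\xi_{t+h}-\xi_t|^2dt\le C\langle\rho^\top y,K\rho^\top y\rangle=o_\PP(T).
\]
Since $\xi=\rho^+(F-y)$ on $[0,T]$ and $\|y\|^2=o_\PP(T)$, for each fixed $h$ we obtain
\begin{equation}\label{eq:const}
F_{t+h}-\rho_{t+h}\rho_t^+F_t\longrightarrow0\quad\text{in }\overline\PP_T\text{-probability}.
\end{equation}

\emph{Step 2: the increments of $F$.} In this step and the next, $O(r)$ denotes a quantity whose ratio to $r$ is tight under $\overline\PP_T$, uniformly in $T$ and $h$. By \eqref{eq:innov} and Lemma \ref{lem:erg}, $\sup_{s\le h}|X_{t+s}-X_t|=O(\sqrt h)$. Write $\Phi=a+\rho n$, where $n_t=\int_0^t\gamma(t,s)\rho_s^\top d\Bb_s$. By Lemma \ref{lem:schatten}(a), $n_{t+h}$ and $\nabla n_{t+h}$ are $O(1)$. The coefficients are Lipschitz, so
\[
F_{t+h}=\delta[a_t+\rho_tn_{t+h}]+O(\sqrt h).
\]
The part of the integral $n_{t+h}$ over $[0,t]$ is $\mathcal F_t$-measurable. In the part over $[t,t+h]$, we replace $\gamma(t+h,s)\rho_s^\top$ by $K_H(t+h-s)\rho_t^\top$. To estimate the error, put
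\[
p_t^2=\int_0^t\big(|\gamma(t,r)|^2+|\nabla\gamma(t,r)|^2\big)dr,\qquad\text{so that}\quad\int_0^Tp_t^2\,dt\le CT .
\]
By \eqref{eq:ricc}, the kernel $(\gamma-K)(t+h,s)$ and its gradient in $\theta$ are bounded by $Cp_{t+h}p_s$. The error and its gradient are thus It\^o integrals with quadratic variation at most
\[
Cp_{t+h}^2\int_t^{t+h}p_s^2\,ds+C\sup_{s\le h}|X_{t+s}-X_t|^2\int_0^1\big(K_H^2+(\partial_HK_H)^2\big)ds=O(h).
\]
By Lenglart's inequality they are $O(\sqrt h)$. Hence
\begin{equation}\label{eq:incr}
F_{t+h}=\Upsilon_{t,h}+G_{t,h}+O(\sqrt h),\qquad G_{t,h}=\int_t^{t+h}\delta\big[K_H(t+h-s)\rho_t\rho_t^\top\big]\,d\Bb_s,
\end{equation}
where $\Upsilon_{t,h}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the vector $G_{t,h}$ is centered Gaussian with total variance $v_h(X_t)$, where
\[
v_h(x)=\int_0^h\big|\sigma^{-1}(x)\,\delta\big[K_H(s)\,c_\beta c_\beta^\top(x)\big]\,\sigma^{-1}(x)^\top\big|^2ds .
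\]

\emph{Step 3: $\delta[H]=0$ and $\delta[\beta]=0$.} Suppose not. We claim that $v_h(x)/h\to\infty$ as $h\to0$, uniformly on some ball $\mathcal O$. If $\delta[H]\ne0$, then as $s\to0$ the term with $\log s$ dominates in the first case, and the term with the smaller Hurst parameter dominates in the second. Its coefficient is nonzero by (A2). If $\delta[H]=0$ and $\delta[\beta]\ne0$, then $\delta[c_\beta c_\beta^\top]$ stays away from zero on a ball by (A3). Since $K_H(s)\to\infty$ as $s\to0$, the claim follows. By Lemma \ref{lem:erg}, $\overline\PP_T(X_t\in\mathcal O)\to\pi_0>0$.

We have $\rho_{t+h}\rho_t^+F_t=\rho_t\rho_t^+F_t+O(\sqrt h)$. Comparing \eqref{eq:const} with \eqref{eq:incr}, we find $N<\infty$ and $\mathcal F_t$-measurable vectors $\Upsilon'_{t,h}$ such that
\[
\limsup_{T\to\infty}\overline\PP_T\big(|G_{t,h}-\Upsilon'_{t,h}|>N\sqrt h\big)\le\pi_0/2\qquad\text{for every }h\in(0,1].
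\]
On the other hand, some coordinate of $G_{t,h}$ has conditional variance at least $v_h(X_t)/d$. So the conditional probability that $|G_{t,h}-\Upsilon'_{t,h}|\le N\sqrt h$ is at most $CN\sqrt{h/v_h(X_t)}$. For small $h$ this is less than $1/4$ on $\{X_t\in\mathcal O\}$. The upper limit above is then at least $3\pi_0/4$, a contradiction.

\emph{Step 4: $\delta[\alpha]=0$.} By Step 3, $F_t=\varphi(X_t)$ with $\varphi=\sigma^{-1}\delta[f_\alpha]$, and $\rho_t=\rho(X_t)$ with $\rho=\sigma^{-1}c_{\beta_0}$. Apply \eqref{eq:const} with $h=1$, together with Lemma \ref{lem:erg}. We get
\[
\varphi(x')=\rho(x')\rho^+(x)\varphi(x)
\]
for almost all $(x,x')$, and for all $(x,x')$ by continuity. Fixing $x$, we see that $\delta[f_\alpha]=c_{\beta_0}v$ for a constant vector $v$. By (A3), $\delta[\alpha]=0$.

Thus $\delta[\theta]=0$, which contradicts $u\ne0$ in the first case and $\theta\ne\theta_0$ in the second. This proves the lemma and completes the proof of Theorem \ref{th:main}.\qed

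\end{document}
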